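# Component-Wise Control Limits Are Within a Tight Logarithmic Factor of Optimal for Condition-Based Maintenance of Monotone Systems with a Shared Setup Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large multi-component systems are usually maintained by rules that decide each replacement from the state of that component alone. We determine how much such rules can lose. We consider $M$ fully observed components with one shared setup cost, stochastically monotone and possibly correlated degradation, and an arbitrary nondecreasing system operating cost. This covers series-parallel, $k$-out-of-$n$ and all other coherent structures. The criterion is the long-run average cost, or the discounted cost including initial installation. We prove that some policy with one fixed control limit per component costs at most $\min\{1+\kappa,\ \ln M+\ln\ln M+O(1)\}$ times the optimum. The wear index $\kappa$ is computed from single-component transition matrices, and is at most one plus the logarithm of the largest mean lifetime. Under the average criterion, the two bounds are tight up to additive terms of $1$ and $O(\ln\ln M)$. For discounted series-parallel and $k$-out-of-$n$ systems with independent components, additive component costs and a per-period downtime cost, we compute a policy with ratio $\kappa+O(1)$ in time polynomial in the input size and the effective horizon. Under load sharing, control limits attain ratio $4\kappa-1$ for the average cost.

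**Keywords:** Condition-Based Maintenance, Multi-Component System, Control Limit, Markov Decision Process, Approximation Guarantee

## 1 Introduction

The turbines of a wind farm, or the pumps of a plant, cannot be maintained one at a time. They share the cost of a crew visit, they back each other up, and they wear under common conditions. Condition-based maintenance (CBM) of such a system is a Markov decision process (MDP) with exponentially many states and actions, and exact methods handle only a few components (Andersen et al., 2022).

For one component with monotone degradation, a control limit is optimal: replace when the state exceeds a threshold (Derman, 1963). With several components, optimal policies can behave counterintuitively (Özekici, 1988). Simple rules are therefore used and assessed numerically. Examples are the $(n,N)$-policy (van der Duyn Schouten and Vanneste, 1990) and the threshold rules that Olde Keizer et al. (2016) compare with the optimum for redundant systems. Zhu and Xiang (2019) solve a two-stage model and apply it on a rolling horizon.

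Bansal, Chen and Zhou propose a component-wise MDP (CW-MDP) with two levels of decision. A system-level test decides whether to pay the setup cost $C_s$. Each component then decides from its own state whether to be replaced. They bound the error of the summed Q-functions by $\gamma(M-1)C_s/(M(1-\gamma))$, which is about the cost of a setup in every period. They leave series-parallel and $k$-out-of-$n$ systems open. For $k$-out-of-$n$ systems, Bhustali et al. (2026) find experimentally that decentralized policies lose performance as redundancy grows.

These works raise a basic question: how much can be lost by deciding replacements component by component? Constant-factor guarantees exist for deterministic maintenance scheduling (Levi et al., 2014). We know of no published multiplicative guarantee for CBM with general redundancy or dependent degradation.

In this work, we answer the question for fully observed, stochastically monotone systems with one setup cost. Monotone degradation is an assumption beyond those of Bansal et al., although their case study satisfies it. Discounted costs include the initial installation.

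1. For every nondecreasing operating cost, fixed control limits are within a factor $\min\{1+\kappa,\ \ln M+\ln\ln M+O(1)\}$ of optimal (Proposition 1). The first bound does not depend on the number of components, the structure, the costs or the correlations. For discount factor $0.95$ it is always below $5$.
2. For the average cost, no policy with the two-level form of CW-MDP can guarantee a factor below $\kappa$, or below $\ln M-\ln\ln M-O(1)$ (Proposition 2).
3. For discounted series-parallel and $k$-out-of-$n$ systems with independent components, additive costs and a per-period downtime cost, ratio $\kappa+O(1)$ is attained in time polynomial in the input size and $1/(1-\gamma)$ (Proposition 3).
4. Under load sharing, control limits attain ratio $4\kappa-1$ for the average cost (Proposition 4).

The main idea is to observe an optimal policy at a random time and use the observed state as the vector of control limits. We show that at least one such state is cheap to maintain forever.

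Several ingredients are borrowed. Restarting from a best state underlies the $(\sigma,S)$ inventory policies of Johnson (1967). There the ordering cost is linear in the amount restored, whereas a replacement costs the same at any level of wear. This difference is the source of $\kappa$. Result 2 is the classical monotone stopping argument (Aven and Bergman, 1986), and Result 3 uses cost balancing in the spirit of Levi et al. (2007). The logarithmic part of Result 6 is a form of the summation lemma of Stein and Weiss (1969). Vovk and Wang (2020) obtain the same logarithm for harmonic means of p-values.

Section 2 states the model. Section 3 constructs the policies, and Section 4 proves their guarantees. Section 5 evaluates the bounds for wind turbine bearings, and Section 6 concludes.

## 2 Problem Formulation

Component $i\in\{1,\dots,M\}$ has states $1,\dots,L_i$, where $1$ is new and $L_i\ge2$ is failed. System states are ordered coordinatewise, with least element $\mathbf 1$ and greatest element $\mathbf L$.

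At the start of period $t=0,1,\dots$, the controller observes the state $\mathbf s_t$ and may make a *visit* at cost $C_s\ge0$. At a visit, any set of components may be replaced. Replacing component $i$ costs $c_i\ge0$ and instantly returns it to state $1$. Let $\mathbf y_t$ be the state after this decision.

The system then pays an operating cost $H(\mathbf y_t)$ and moves to $\mathbf s_{t+1}\sim P(\cdot\mid\mathbf y_t)$. If component $i$ fails during the period, a corrective surcharge $b_i\ge0$ is paid. The expected *running cost* of a period is thus

$$r(\mathbf y)=H(\mathbf y)+\sum_{i:\,y_i<L_i}b_i\,P(s_i'=L_i\mid\mathbf y).\tag{1}$$

We make three assumptions.

**(A1)** Under $P(\cdot\mid\mathbf y)$, coordinate $i$ has law $T_i(\cdot\mid y_i)$. The matrix $T_i$ is upper triangular, and $T_i(x\mid x)<1$ for $x<L_i$.

**(A2)** If $\mathbf y\le\mathbf z$, then $P(\cdot\mid\mathbf y)$ is stochastically smaller than $P(\cdot\mid\mathbf z)$.

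**(A3)** $H$ is nondecreasing with values in $[0,\infty]$, and $H(\mathbf 1)<\infty$.

Assumption (A2) is equivalent to the existence of a coupling of the two laws that is ordered almost surely (Kamae et al., 1977). For independent components, it says that each $T_i$ is stochastically monotone. It also holds when monotone matrices are joined by any fixed copula, which allows common shocks.

Assumption (A3) covers lost production and the downtime cost of any coherent structure. By (A2), it also covers a penalty times the probability of system failure at the next inspection. The value $\infty$ forbids a state. The model of Bansal et al. has $c_i=C_m$ and $b_i=\gamma(C_b-C_m)$, with $H=\infty$ if some component is failed and $H=0$ otherwise.

The system starts uninstalled, with $\mathbf s_0=\mathbf L$. For $\gamma\in(0,1)$, the cost of a policy is

$$J=(1-\gamma)\,E\sum_{t\ge0}\gamma^t\,(\text{cost in period }t).\tag{2}$$

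In the model of Bansal et al., this start adds the installation cost $C_s+MC_m$ to the discounted cost of a new system. We write $\gamma=1$ for the long-run average cost. The minimum cost over all policies is $J^*$, and it is attained by a stationary deterministic policy (Puterman, 2014).

A policy is *local* if there are fixed sets $R_i$ such that every visit replaces exactly the components with $s_i\in R_i$. Visit times may depend on the entire history and may be randomized. The $(n,N)$-policy is local. So is the system-level action selection of Bansal et al., for any choice of component Q-functions.

A *control-limit policy* with limits $\boldsymbol\theta$ is a local policy with $R_i=\{x:x>\theta_i\}$. The limit $\theta_i=L_i$ means that component $i$ is never installed. For fixed $\boldsymbol\theta$, choosing the visit times is a finite MDP, so a stationary choice is optimal.

## 3 Component-Wise Control Limits for Multi-Component Systems

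We bound the cost of a control-limit policy by a sum of component terms and one system term.

### 3.1 Component-Wise Rent and Wear Index

Let $X_t$ be the chain $T_i$ started in state $1$, without replacement. For $x<L_i$, define

$$n_i(x)=E\sum_{t\ge0}\gamma^t\,\mathbb 1\{X_t=x\},\qquad N_i(x)=\sum_{z\le x}n_i(z).$$

Thus $N_i(x)$ is the expected discounted time until a new component exceeds state $x$. Set $N_i(L_i)=\infty$. The *rent* of a limit and the *wear index* of a component are

$$w_i(x)=\frac{c_i}{N_i(x)},\qquad \kappa_i=\sum_{x<L_i}\frac{n_i(x)}{N_i(x)}.\tag{3}$$

Write $w(\boldsymbol\theta)=\sum_iw_i(\theta_i)$ and $\kappa=\max_i\kappa_i$. The first term of $\kappa_i$ equals $1$. Each later term is at most $1$, and at most $\ln(N_i(x)/N_i(x-1))$. Since $N_i(1)\ge1$,

$$1\le\kappa_i\le\min\{L_i-1,\ 1+\ln N_i(L_i-1)\}.\tag{4}$$

Here $N_i(L_i-1)$ is at most the mean lifetime, and at most $1/(1-\gamma)$.

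### 3.2 System-Level Visit Selection

In the rest of Section 3, $\gamma<1$. Let $\mathbf Z_0=\boldsymbol\theta,\mathbf Z_1,\dots$ be the *free-running* chain, which follows $P$ without maintenance. For a possibly randomized stopping time $\sigma\in\{1,2,\dots,\infty\}$, put

$$G(\boldsymbol\theta,\sigma)=\frac{C_s+E\sum_{t<\sigma}\gamma^t r(\mathbf Z_t)}{E\sum_{t<\sigma}\gamma^t},\qquad G(\boldsymbol\theta)=\inf_\sigma G(\boldsymbol\theta,\sigma).\tag{5}$$

> **Algorithm 1: Restart policy for $(\boldsymbol\theta,\sigma)$**
> 1. Make a visit and replace every component with $s_i>\theta_i$.
> 2. Start a simulated *shadow* state at $\mathbf Z_0=\boldsymbol\theta$.
> 3. After each observed transition, draw the next shadow state from the ordered coupling of (A2), conditionally on that transition.
> 4. When the shadow chain reaches time $\sigma$, return to step 1.

**Result 1.** *Algorithm 1 is a control-limit policy with cost at most $w(\boldsymbol\theta)+G(\boldsymbol\theta,\sigma)$.*

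*Proof:* After a visit, the real state is at most $\boldsymbol\theta$. It therefore stays below the shadow until the next visit, and its operating cost is no larger than the shadow's.

A real component fails at most once between visits. If it does, then $\theta_i<L_i$, and its shadow has failed no later in the same cycle. The discounted real surcharges are thus at most those of the shadow.

The shadow cycles are independent copies of the free-running chain stopped at $\sigma$. Since $1-E\gamma^\sigma=(1-\gamma)E\sum_{t<\sigma}\gamma^t$, their setup and running costs contribute $G(\boldsymbol\theta,\sigma)$ to (2).

Finally, let $\theta_i<L_i$. A copy of component $i$ is kept at least until it exceeds $\theta_i$. By (A1), a copy installed at time $t$ occupies expected discounted time at least $\gamma^tN_i(\theta_i)$. The total discounted time is $1/(1-\gamma)$, so replacements of $i$ contribute at most $w_i(\theta_i)$. □

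Often no simulation is needed. The function $r$ is nondecreasing whenever every component with $b_i>0$ must be replaced on failure. This includes the model of Bansal et al. and every model without surcharges.

**Result 2.** *Suppose $r$ is nondecreasing and $\lambda=G(\boldsymbol\theta)<\infty$. The policy with limits $\boldsymbol\theta$ that visits exactly when $r(\mathbf s_t)>\lambda$ has cost at most $w(\boldsymbol\theta)+\lambda$.*

*Proof:* The replacement cost is bounded as in Result 1. If $r(\mathbf L)\le\lambda$, the policy never visits and the claim is clear. Otherwise it visits at time $0$.

For the free-running chain from $\mathbf y$, let

$$u(\mathbf y)=E\sum_{t\ge0}\gamma^t(\lambda-r(\mathbf Z_t))^+.$$

By (A2), $u$ is nonincreasing. For every $\varepsilon>0$, some $\sigma$ has $G(\boldsymbol\theta,\sigma)\le\lambda+\varepsilon$, which gives $C_s\le u(\boldsymbol\theta)+\varepsilon/(1-\gamma)$. Hence $u(\boldsymbol\theta)\ge C_s$.

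Since $r(\mathbf Z_t)$ is nondecreasing in $t$, we also have $r(\boldsymbol\theta)\le\lambda$. A cycle starts from some $\mathbf y\le\boldsymbol\theta$ and consists of exactly the periods with $r\le\lambda$. Its expected discounted setup and running cost, minus $\lambda$ times its expected discounted length, is $C_s-u(\mathbf y)\le0$. Summing over cycles proves the claim. □

### 3.3 Computing the Limits for Series-Parallel and $k$-out-of-$n$ Systems

For computation, we add a structural assumption.

**(A4)** The components are independent, and

$$H(\mathbf y)=\sum_ih_i(y_i)+D\cdot\mathbb 1\{\text{the system is down in }\mathbf y\},$$

where each $h_i\ge0$ is nondecreasing and $D\in[0,\infty]$. The structure is either series-parallel of any depth, with each component appearing once, or $k$-out-of-$M$. The finite data are rational.

Put $r_i(x)=h_i(x)+b_iT_i(L_i\mid x)\mathbb 1\{x<L_i\}$ and $[\tau]=\sum_{t<\tau}\gamma^t$. Suppose $C_s>0$. In each period of the free-running chain, let component $i$ independently raise an *alarm* with probability

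$$\alpha_i=\min\{1,\ r_i(Z_{t,i})/C_s\}.$$

Call an integer $\tau\ge1$ *long* if $D[\tau]\ge C_s$. Let $S_\tau(\boldsymbol\theta)$ be the probability that there is no alarm in periods $0,\dots,\tau-1$ and, if $\tau$ is long, that the system is up in period $\tau-1$.

**Result 3.** *If $S=S_\tau(\boldsymbol\theta)>0$, an explicit stopping time $\sigma$ satisfies $G(\boldsymbol\theta,\sigma)\le 2C_s/([\tau]S)$.*

*Proof:* Let $\sigma'\ge0$ be the first period in which an alarm occurs or, for long $\tau$, the system is down. Cap $\sigma'$ at $\tau$. A down system stays down, so $\Pr(\sigma'=\tau)=S$.

The cost $\sum_ir_i$ of a period before $\tau$ is counted only if that period has no alarm. Moreover,

$$\Big(\sum_i r_i\Big)\prod_j(1-\alpha_j)\le C_s\Big(1-\prod_j(1-\alpha_j)\Big).$$

Indeed, the left side is read as zero if some $\alpha_j=1$, and is otherwise at most $C_s$ times the probability of exactly one alarm. The expected component costs before $\sigma'$ are therefore at most $C_s(1-S)$. The downtime cost per period before $\sigma'$ is zero if $\tau$ is long, and below $C_s/[\tau]$ otherwise.

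Let $\sigma$ be $\sigma'$ conditioned on $\sigma'\ge1$, which amounts to ignoring alarms in period $0$. Multiplying the numerator and denominator of (5) by $\Pr(\sigma'\ge1)$ gives

$$G(\boldsymbol\theta,\sigma)\le\frac{C_s+C_s(1-S)}{[\tau]S}+\frac{C_s}{[\tau]}=\frac{2C_s}{[\tau]S}.\qquad\square$$

It remains to solve a static reliability allocation problem. Set $(q_0,q_1)=(2/5,1/2)$ for series-parallel systems, and $(q_0,q_1)=(1/5,3/4)$ for $k$-out-of-$M$ systems.

**Result 4.** *There is a routine, polynomial in the input size and $\tau$, that returns either nothing or limits $\boldsymbol\theta$ with $S_\tau(\boldsymbol\theta)\ge q_0$. If some $\boldsymbol\theta'$ has $S_\tau(\boldsymbol\theta')\ge q_1$, it returns limits with $w(\boldsymbol\theta)\le w(\boldsymbol\theta')$.*

*Proof:* For each component and each limit, $\tau$ matrix multiplications give the probabilities of "no alarm and working in period $\tau-1$" and "no alarm and failed in period $\tau-1$".

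*Series-parallel systems.* Write the structure as a binary tree. Describe a subsystem by the pair $(p,q)$ of probabilities of "no alarm and up" and "no alarm and down". Two subsystems combine to

$$(pp',\ pq'+qp'+qq')\ \text{ in series},\qquad(pp'+pq'+qp',\ qq')\ \text{ in parallel}.$$

At every node, round both entries down to multiples of $\eta=1/(40M)$. For each rounded pair, keep limits of least rent.

Both maps are monotone, and both multiply the total masses. A rounded pair is therefore below the true pair. Its missing mass is at most that of its two children plus $2\eta$, so the root misses less than $4M\eta=1/10$.

At the root, $S_\tau=p$ for long $\tau$ and $S_\tau=p+q$ otherwise. Return the cheapest entry whose rounded value is at least $2/5$.

*$k$-out-of-$M$ systems.* Let $e_i$ be the probability that component $i$ raises no alarm. Let $p_i$ be its conditional probability of working given no alarm, with $p_i=0$ if $e_i=0$. For long $\tau$,

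$$S_\tau=\Pr(W\ge k)\prod_ie_i,$$

where $W$ is a sum of independent Bernoulli$(p_i)$ variables.

If a sum of independent Bernoulli variables has an integer mean, that mean is a median (Jogdeo and Samuels, 1968). Apply this fact and monotonicity in the $p_i$ to $W+W'$, where $W'$ is an independent copy. If $\sum_ip_i\ge k-\frac12$, then $\Pr(W+W'\ge2k-1)\ge\frac12$, and hence

$$\Pr(W\ge k)\ge1-1/\sqrt2>0.29.$$

Symmetrically, $\sum_ip_i\le k-\frac12$ implies $\Pr(W<k)>0.29$. Thus $S_\tau\ge3/4$ implies $\prod_ie_i\ge3/4$ and $\sum_ip_i>k-\frac12$.

Process the components in order. Round the running product and the running sum down to multiples of $1/(100M)$, and keep the least rent for each pair. Return the cheapest entry with product at least $0.74$ and sum at least $k-0.51$.

Raising the $p_i$ by a total of $0.01$ changes $\Pr(W\ge k)$ by at most $0.01$. The returned limits therefore have $S_\tau\ge0.74\cdot0.28>1/5$. If $\tau$ is not long, omit the condition on the sum. □

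> **Algorithm 2: Selection of limits under (A4)**
> 1. Record the policy that never visits, with bound $H(\mathbf L)$.
> 2. Minimize $w(\boldsymbol\theta)+r(\boldsymbol\theta)$. Record the minimizer with $\sigma=1$ and bound $w(\boldsymbol\theta)+C_s+r(\boldsymbol\theta)$.
> 3. Put $m=2/q_0$. If $C_s>0$, apply Result 4 for each $\tau\le1+1/(1-\gamma)$. Record each output with the stopping time of Result 3 and bound $w(\boldsymbol\theta)+mC_s/[\tau]$.
> 4. Use the record with the smallest bound. Unless it is the first record, run it by Algorithm 1.

Step 2 is an exact recursion on the up or down status of subsystems, or on the number of installed components. By Results 1 and 3, each recorded bound is at least the cost of its policy. Under (A4), the shadow is updated one component at a time by quantile coupling, so each decision also takes polynomial time.

## 4 Approximation Properties of Control-Limit Policies

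### 4.1 Guarantee for Arbitrary Monotone Systems

Let $\gamma<1$, and fix an optimal stationary deterministic policy. If it makes no visit at time $0$, it never visits and is already a control-limit policy. We therefore assume that it visits at time $0$. Its occupation measure is

$$\mu(\mathbf y)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(\mathbf y_t=\mathbf y).$$

Split its cost as $J^*=A+B$. The term $A$ contains the setup and running costs. The term $B=\sum_iB_i$ contains the replacement costs, with $B_i=c_i\rho_i$ and

$$\rho_i=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(i\text{ is replaced at time }t).$$

**Result 5.** *For every $\lambda>0$,*

$$\mu(G>\lambda)\le\frac A\lambda,\qquad\mu(w_i>\lambda)\le\frac{B_i}{\lambda},\qquad E_\mu w\le\kappa B.\tag{6}$$

*Proof:* Consider consecutive visit times $v<v'\le\infty$. Let $t$ be the first period in $[v,v')$ with $G(\mathbf y_t)>\lambda$, if there is one. From $t$ until $v'$ the system runs freely, and $v'-t$ is an admissible stopping time in (5). Conditionally on the history up to $t$,

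$$\lambda\,E\sum_{j=t}^{v'-1}\gamma^j\le\gamma^tC_s+E\sum_{j=t}^{v'-1}\gamma^jr(\mathbf y_j).$$

The sum on the left includes every period of the cycle with $G>\lambda$. Since $\gamma^t\le\gamma^v$, the right side is covered by the setup and running costs of this cycle. Summing over cycles gives the first inequality.

Every working copy of component $i$ was installed by a replacement. By (A1), a copy installed at time $t$ spends expected discounted time at most $\gamma^tn_i(x)$ in state $x<L_i$. Hence

$$\mu(y_i=x)\le\rho_in_i(x).$$

Multiplying by $w_i(x)$ and summing gives $E_\mu w_i\le\kappa_iB_i$, and thus the third inequality.

For the second, let $x$ be the largest state with $w_i(x)>\lambda$. If there is none, the claim is trivial. Otherwise, since $w_i$ is nonincreasing,

$$\mu(w_i>\lambda)\le\rho_iN_i(x)=B_i/w_i(x)\le B_i/\lambda.\qquad\square$$

Let $\Lambda_M>1$ solve $\Lambda-\ln\Lambda=1+\ln(M+1)$. Then $\Lambda_M=\ln M+\ln\ln M+O(1)$.

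**Result 6.** *Let $\beta\ge1$, and let $F\ge0$ satisfy $\mu(F>\lambda)\le\beta A/\lambda$ for all $\lambda>0$. Then*

$$U:=\min_{\boldsymbol\theta}\,[w(\boldsymbol\theta)+F(\boldsymbol\theta)]\le\min\{\beta+\kappa,\ \beta\Lambda_M\}\,J^*.$$

*Proof:* The function $F$ is finite $\mu$-almost surely, so $U<\infty$. We may assume $U>0$. For $0<\lambda<U$, every state has $F>\lambda$ or $w\ge U-\lambda$. By (6) and Markov's inequality,

$$1\le\frac{\beta A}{\lambda}+\frac{\kappa B}{U-\lambda}.$$

The infimum of the right side over $\lambda$ is $(\sqrt{\beta A}+\sqrt{\kappa B})^2/U$. The Cauchy–Schwarz inequality then gives $U\le(\beta+\kappa)(A+B)$.

For the second bound, put $f_0=F$ and $a_0=\beta A$. For $i\ge1$, put $f_i=w_i$ and $a_i=B_i$. Let $a=\sum_ja_j\le\beta J^*$. If $U\le a$, we are done.

Otherwise, use the fact that $\sum_j\min\{f_j,U\}\ge U$ in every state. Integrating the tail bounds gives

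$$U\le\sum_{j=0}^M\int_0^U\min\Big\{1,\frac{a_j}{\lambda}\Big\}\,d\lambda=\sum_{j:\,a_j>0}a_j\Big(1+\ln\frac U{a_j}\Big)\le a\Big(1+\ln\frac Ua+\ln(M+1)\Big).$$

The last step uses the fact that the probability vector $(a_j/a)$ has entropy at most $\ln(M+1)$. Hence $U/a\le\Lambda_M$. □

**Proposition 1 (main result).** *Assume (A1)–(A3), and let $\gamma\in(0,1]$. Some stationary control-limit policy has cost*

$$J\le\min\{1+\kappa,\ \Lambda_M\}\,J^*.\tag{7}$$

*If $r$ is nondecreasing, the policy can be chosen to visit exactly when $r(\mathbf s_t)$ exceeds a fixed threshold.*

*Proof:* For $\gamma<1$, Result 5 allows us to apply Result 6 with $F=G$ and $\beta=1$. Result 1 turns the minimizer into a policy, and Result 2 gives the threshold form.

Now let $\gamma\uparrow1$. There are finitely many stationary policies of each of the two kinds, so one of them satisfies (7) along a sequence of discount factors tending to $1$. In a finite MDP, both $J^*$ and the cost (2) of a stationary policy converge to the corresponding average costs (Puterman, 2014). The index $\kappa$ also converges, which proves (7) for $\gamma=1$. □

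By (4), the ratio is at most $\max_iL_i$. For $\gamma<1$ it is also at most $2+\ln\frac1{1-\gamma}$, which is below $5$ for $\gamma=0.95$. When $r$ is nondecreasing, the policy is specified by $M+1$ numbers.

### 4.2 Tightness of the Guarantee

An optimal policy can stagger replacements so that young components always cover for old ones. The next construction shows that this advantage can force the loss in (7).

**Proposition 2.** *Let $\gamma=1$. Let $T$ be a stochastically monotone matrix as in (A1), with wear index $\kappa$ and mean lifetime $\bar N$. For all integers $d\ge1$ and $M\ge\bar Nd+1$, there is a system satisfying (A1)–(A3) in which every local policy has cost at least*

$$\frac d{d+1}\,\kappa\,J^*.$$

*The system consists of $M-1$ independent components of type $T$ and one two-state component. Consequently, the worst-case ratio of the best local policy to the optimum, over systems with $M$ components, is $\ln M+O(\ln\ln M)$. It is at least $\ln M-\ln\ln M-O(1)$.*

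*Proof:* Set $C_s=0$ and $b_i=0$. The two-state component is a consumable that fails in every period and costs nothing to replace. We put $H=\infty$ when it is failed, so a visit is needed in every period.

Each component of type $T$ has $c_i=1$. In state $x$, it supplies capacity $g(x)=1/N(x)$, with $g(L)=0$. When the consumable works, $H=D$ if the total capacity is below $d$, and $H=0$ otherwise. The constant $D$ is chosen below.

*The optimal cost.* In each period, replace the consumable, and then replace failed components one at a time until the capacity is at least $d$. This is possible, because $M-1$ working components supply at least $(M-1)/\bar N\ge d$.

Since $g\le1$ and degradation lowers capacity, the capacity always stays below $d+1$. Every copy runs to failure and supplies expected total capacity $\sum_xn(x)g(x)=\kappa$ over its life. The copies in service at any given time have expected remaining supply at most $M\bar N$. The long-run replacement rate is therefore at most $(d+1)/\kappa$, and

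$$J^*\le(d+1)/\kappa.$$

*The cost of a local policy.* A local policy of finite cost visits in every period. The post-decision states of the components are then independent Markov chains.

If $L\notin R_i$, component $i$ is never installed, and we put $x_i^*=L$. Otherwise, its chain is irreducible on the states reachable from $1$. Let $x_i^*$ be the largest of these states. No copy is kept beyond $x_i^*$, so the replacement rate of component $i$ is at least $1/N(x_i^*)=g(x_i^*)$.

The joint state $\mathbf x^*$ has positive long-run frequency. To see this, note that each installed component has a cycle $1\to\dots\to x_i^*\to1$ of positive probability. All such components start in state $1$ at time $0$. Hence $\mathbf x^*$ is reachable one period before a common multiple of the cycle lengths. The product chain has a stationary law of full support, so it has no transient states.

There are finitely many choices of the sets $R_i$. Let $\eta>0$ be the smallest of the resulting frequencies, and set $D=d/\eta$. If $\sum_ig(x_i^*)<d$, the operating cost is at least $\eta D=d$. Otherwise the replacement cost is at least $d$. This proves the first claim.

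For the second, let $d=\lceil\ln M\rceil$ and $n=\lfloor(M-1)/d\rfloor$. Take $T$ to be deterministic ageing through $n$ working states. Then

$$\kappa=\sum_{x\le n}\frac1x\ge\ln\frac{M-1}d,$$

so the ratio is at least $\ln M-\ln\ln M-O(1)$. Proposition 1 supplies the upper bound. □

Thus, for every component type, the worst-case loss lies between $\kappa$ and $\kappa+1$. A small positive setup cost changes the example by an arbitrarily small amount. The example uses redundancy, and we do not claim tightness for series systems.

### 4.3 Guarantee for Algorithm 2

**Proposition 3.** *Assume (A1)–(A4), and let $\gamma<1$. Algorithm 2 runs in time polynomial in the input size and $1/(1-\gamma)$. Its policy has cost at most*

$$\min\{\kappa+\beta,\ \beta\Lambda_M\}\,J^*,$$

*where $\beta=19$ for series-parallel systems and $\beta=58$ for $k$-out-of-$M$ systems.*

*Proof:* The running time follows from Result 4. If the optimal policy never visits, step 1 records it. Otherwise, use the notation of Section 4.1, and note that $A\ge(1-\gamma)C_s$.

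The stated constants are $\beta=m+(m+2)/(1-q_1)$. Define $F(\boldsymbol\theta)$ as the minimum of $C_s+r(\boldsymbol\theta)$ and the numbers $mC_s/[\tau]$, taken over those $\tau$ in step 3 with $S_\tau(\boldsymbol\theta)\ge q_1$.

By Result 4, the smallest recorded bound is at most $\min(w+F)$. By Result 6, it suffices to prove $\mu(F>\lambda)\le\beta A/\lambda$. We may assume $\lambda>\beta A$.

If $\lambda\ge2C_s$, then $F>\lambda$ implies $r>\lambda/2$, and Markov's inequality gives $\mu(F>\lambda)\le2A/\lambda$.

Suppose $\lambda<2C_s$. Let $\tau$ be the least integer with $[\tau]\ge mC_s/\lambda$. It exists because $mC_s/\lambda<1/(1-\gamma)$. By minimality,

$$[\tau]\le\frac{(m+2)C_s}{\lambda},\qquad\gamma^{\tau-1}=1-(1-\gamma)[\tau-1]\ge1-\frac{mA}{\lambda}\ge\frac12.\tag{8}$$

In particular $\tau\le1+1/(1-\gamma)$, so step 3 examines this $\tau$.

For each $t$, couple the free-running chain from $\mathbf y_t$ with the optimally controlled system until the next visit. A union bound gives

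$$1-S_\tau(\mathbf y_t)\le E\Big[\sum_{j<\tau}\Big(\mathbb 1\{\text{visit at }t+j\}+\sum_i\frac{r_i(y_{t+j,i})}{C_s}\Big)+\frac{[\tau]D}{C_s}\,\mathbb 1\{\mathbf y_{t+\tau-1}\text{ is down}\}\ \Big|\ \mathbf y_t\Big].$$

The last term is needed only for long $\tau$, when its coefficient is at least $1$. We use the convention $\infty\cdot0=0$.

Average this inequality with weights $(1-\gamma)\gamma^t$. A shift by $j$ periods increases the discounted average of a nonnegative sequence by a factor of at most $\gamma^{-j}$. Also, $\sum_{j<\tau}\gamma^{-j}=[\tau]\gamma^{-(\tau-1)}$. The setup, component and downtime costs add up to $A$, so (8) yields

$$E_\mu(1-S_\tau)\le\frac{[\tau]\,A}{\gamma^{\tau-1}C_s}\le\frac{(m+2)A}{\lambda-mA}.$$

If $S_\tau\ge q_1$, then $F\le\lambda$. Markov's inequality therefore gives

$$\mu(F>\lambda)\le\frac{(\beta-m)A}{\lambda-mA}\le\frac{\beta A}{\lambda},$$

where the last step uses $\lambda>\beta A$. □

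Some restriction such as (A4) is necessary for efficient computation. Take two-state components, $C_s=b_i=0$, and $H=\infty$ exactly when the system is down. Then $A=0$ and $\kappa=1$, and the proof of Result 6 shows that $J^*$ is the least rent of a set of components that keeps the system up. For structures in which a component may appear in several blocks, this problem contains set cover. It is therefore NP-hard to approximate within any constant (Dinur and Steurer, 2014).

### 4.4 Load Sharing

We now let worn components accelerate the wear of others, and replace (A1) by the following assumption.

**(A1′)** Under $P(\cdot\mid\mathbf y)$, coordinate $i$ has law $a_i(\mathbf y)T_i(\cdot\mid y_i)+(1-a_i(\mathbf y))\delta_{y_i}$. The load $a_i$ is nondecreasing with values in $(0,1]$. The matrix $T_i$ is stochastically monotone and is as in (A1).

If transitions are conditionally independent, (A1′) implies (A2). The quantities $n_i$, $N_i$ and $\kappa$ are still computed from $T_i$ alone.

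**Proposition 4.** *Assume (A1′), (A2) and (A3), and let $\gamma=1$. Some control-limit policy has cost at most $(4\kappa-1)J^*$.*

*Proof:* Take a recurrent class of an optimal stationary policy with average cost at most $J^*$. If the class contains no visit, it is $\{\mathbf L\}$, and never visiting is optimal.

Otherwise, let $\nu$ be the stationary law of the state just after a visit. A cycle is a free-running path $\mathbf Z_0,\dots,\mathbf Z_\sigma$, stopped at the next visit. For each cycle, define

$$\Delta_i=2\sum_{t<\sigma}\frac{a_i(\mathbf Z_t)}{N_i(Z_{t,i})}+\mathbb 1\{N_i(Z_{\sigma,i})>2N_i(Z_{0,i})\}.$$

We first bound the sum of $\Delta_i$ over the life of one copy. The load is the probability of taking a $T_i$-step, so the expected load accumulated in state $x$ is at most $n_i(x)$. The first terms therefore have expected sum at most $2\kappa_i$.

At most one cycle with a nonzero indicator ends in failure. Every other such cycle moves from some $x$ to some $x'<L_i$ with

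$$\sum_{x<z\le x'}\frac{n_i(z)}{N_i(z)}\ge1-\frac{N_i(x)}{N_i(x')}>\frac12.$$

These ranges are disjoint and exclude $z=1$. The indicators thus sum to at most $1+2(\kappa_i-1)$, and the expected total per life is at most $4\kappa_i-1$. Taking long-run averages gives

$$E_\nu\Big[C_s+\sum_{t<\sigma}r(\mathbf Z_t)+\sum_ic_i\Delta_i\Big]\le(4\kappa-1)\,J^*\,E_\nu\sigma.\tag{9}$$

Hence (9) holds with $\nu$ replaced by some single starting state $\boldsymbol\theta$. Run Algorithm 1 with this $\boldsymbol\theta$ and $\sigma$. As in Result 1, the real running costs are bounded by those of the shadow. It remains to show that, in the long run, component $i$ is replaced at most $E\Delta_i$ times per cycle.

Let $\theta_i<L_i$. Let $R(x)$ be the expected number of $T_i$-steps needed to exceed $\theta_i$ from $x$, with $R(x)=0$ for $x>\theta_i$. By monotonicity, $R(x)\le R(1)=N_i(\theta_i)$. Thus

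$$\psi(x)=1-R(x)/N_i(\theta_i)$$

lies in $[0,1]$, and every replacement lowers it by exactly $1$.

Between visits, the expected one-period increase of $\psi$ for the real component is

$$\frac{a_i(\mathbf y)\,\mathbb 1\{y_i\le\theta_i\}}{N_i(\theta_i)}\le\frac{a_i(\mathbf Z_t)}{N_i(\theta_i)}.$$

Let $\zeta$ be the first time with $N_i(Z_{\zeta,i})>2N_i(\theta_i)$. Before $\zeta$, this increase is at most $2a_i(\mathbf Z_t)/N_i(Z_{t,i})$. If $\zeta<\sigma$, the remaining increase in the cycle is at most $1$, and the indicator in $\Delta_i$ equals $1$.

The conditional expected increase of $\psi$ in each cycle is therefore at most $E\Delta_i$. Since $\psi$ is bounded, this also bounds the long-run number of replacements per cycle. The renewal-reward theorem and (9) complete the proof. □

## 5 Case Study: Wind Turbine Bearings

Bansal et al. model a gearbox bearing by a four-state chain. Its three working states advance to the next state with probabilities $0.1429$, $0.1429$ and $0.2$, and otherwise stay unchanged. This chain is stochastically monotone. Formula (3) gives the following values.

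| Criterion | $n(1),\ n(2),\ n(3)$ | $\kappa$ | Ratio in Proposition 1 |
|---|---|---|---|
| Average cost | $7.00,\ 7.00,\ 5.00$ | $1.763$ | at most $2.77$ |
| $\gamma=0.95$ | $5.38,\ 3.93,\ 2.23$ | $1.615$ | at most $2.62$ |

These bounds hold for any number of bearings, any setup and replacement costs, any nondecreasing cost of lost production, and any fixed copula linking the bearings. With load sharing as in Proposition 4, the average-cost ratio is at most $6.06$. By Proposition 2, there are systems made of these bearings and one consumable in which every local policy loses a factor of $1.76$ in average cost. These figures are worst-case bounds, not simulated gaps.

## 6 Conclusion

We determined the worst-case cost of component-wise replacement decisions in monotone systems with one shared setup cost. For the average cost, the loss lies between $\kappa$ and $\kappa+1$ for each component type, and equals $(1+o(1))\ln M$ over all types. The upper bounds also hold for the discounted cost including installation. Under (A4), discounted series-parallel and $k$-out-of-$n$ systems admit an efficient algorithm with ratio $\kappa+O(1)$.

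Several questions remain open. For general $H$, Proposition 1 reduces the choice of limits to minimizing $w+G$, but it does not give an efficient algorithm. In particular, Algorithm 2 does not cover a lump-sum penalty for system failure, although Proposition 1 does. We also do not know whether the dependence on $\kappa$ is necessary under (A4). Partial observation, repair delays and multiple setup costs are outside our model.

## References

Andersen, J. F., Andersen, A. R., Kulahci, M., and Nielsen, B. F. (2022). A numerical study of Markov decision process algorithms for multi-component replacement problems. *European Journal of Operational Research*, 299(3):898–909.

Aven, T. and Bergman, B. (1986). Optimal replacement times: a general set-up. *Journal of Applied Probability*, 23(2):432–442.

Bansal, V., Chen, Y., and Zhou, S. Component-wise Markov decision process for solving condition based maintenance of large multi-component systems with economic dependence.

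Bhustali, P., Morato, P. G., Papakonstantinou, K. G., and Andriotis, C. P. (2026). The price of decentralization in managing engineering systems through multi-agent reinforcement learning. arXiv:2603.11884.

Derman, C. (1963). On optimal replacement rules when changes of state are Markovian. In *Mathematical Optimization Techniques*. University of California Press.

Dinur, I. and Steurer, D. (2014). Analytical approach to parallel repetition. In *Proceedings of STOC*, pages 624–633.

Jogdeo, K. and Samuels, S. M. (1968). Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Annals of Mathematical Statistics*, 39(4):1191–1195.

Johnson, E. L. (1967). Optimality and computation of $(\sigma,S)$ policies in the multi-item infinite horizon inventory problem. *Management Science*, 13(7):475–491.

Kamae, T., Krengel, U., and O'Brien, G. L. (1977). Stochastic inequalities on partially ordered spaces. *Annals of Probability*, 5(6):899–912.

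Levi, R., Magnanti, T., Muckstadt, J., Segev, D., and Zarybnisky, E. (2014). Maintenance scheduling for modular systems: modeling and algorithms. *Naval Research Logistics*, 61(6):472–488.

Levi, R., Pál, M., Roundy, R. O., and Shmoys, D. B. (2007). Approximation algorithms for stochastic inventory control models. *Mathematics of Operations Research*, 32(2):284–302.

Olde Keizer, M. C. A., Teunter, R. H., and Veldman, J. (2016). Clustering condition-based maintenance for systems with redundancy and economic dependencies. *European Journal of Operational Research*, 251(2):531–540.

Özekici, S. (1988). Optimal periodic replacement of multicomponent reliability systems. *Operations Research*, 36(4):542–552.

Puterman, M. L. (2014). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley & Sons.

Stein, E. M. and Weiss, N. J. (1969). On the convergence of Poisson integrals. *Transactions of the American Mathematical Society*, 140:35–54.

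van der Duyn Schouten, F. A. and Vanneste, S. G. (1990). Analysis and computation of $(n,N)$-strategies for maintenance of a two-component system. *European Journal of Operational Research*, 48(2):260–274.

Vovk, V. and Wang, R. (2020). Combining p-values via averaging. *Biometrika*, 107(4):791–808.

Zhu, Z. and Xiang, Y. (2019). Condition-based maintenance for multi-component systems: modeling, structural properties, and algorithms. arXiv:1907.01031.
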